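# A Short Proof of Differential Privacy in Constant Function Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constant function market makers (CFMMs) reveal trade sizes through their prices. Chitra, Angeris, and Evans proposed *Uniform Random Execution*, which perturbs, splits, and permutes a block of $n$ trades. Their main theorem says that, with a suitable noise parameter, this mechanism is $(\epsilon,\delta)$-differentially private with $\epsilon=O(\mu\log n+\max_i\Delta_i)$, where $\mu$ is the curvature and $\Delta_i$ are the trades. We prove the theorem in under a page, using only the Laplace density. The proof gives $\delta=0$, removes the term $\max_i\Delta_i$, protects the whole price path, and allows fees. Its main step shows that the noise parameter can be chosen without looking at the trades. We also determine how much the parameter may depend on the trades before the theorem becomes false.

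## 1 Introduction

A constant function market maker (CFMM) is an exchange whose price is a fixed function of its reserves. This makes it cheap to run on a blockchain, and it also makes it hard to use privately. Angeris, Evans, and Chitra [AEC21] showed that, for a broad class of CFMMs, an observer who queries the exchange before and after a trade can recover that trade, even if the reserves are hidden.

One remedy is to add noise. Differentially private market makers were studied for prediction markets in [CPV16, FW17]. For CFMMs, Chitra, Angeris, and Evans [CAE21] introduced *Uniform Random Execution* (URE). It adds Laplace noise to each trade, splits the large trades, and executes the pieces in random order. Their main theorem [CAE21, §3.4] is that URE is $(\epsilon,\delta)$-differentially private with

$$\epsilon=O\big(\mu\log n+\max_i\Delta_i\big).\tag{1}$$

Recent work continues to quote this result [Nak26], and we know of no proof besides the original one. That argument uses the height of random binary search trees, branching random walks, the Dirichlet mechanism, smooth sensitivity, and composition.

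In [CAE21], the noise is introduced to keep a certain statistic of the trades away from zero, and its parameter $a$ is chosen as a function of the trades. The authors remark, after their Claim 1, that this step could be adapted to have the guarantees of the Laplace mechanism [DMNS06]. The obstacle is that a parameter computed from the trades can itself reveal them. This suggests two questions:

- Can a single value of $a$ keep the statistic away from zero for all trade vectors?
- How small can such a value be?

The answer to the first is yes, and the value need not depend on $n$ (Claim 1). The answer to the second is that $1/|a|=O(\mu\log n)$ (Claim 2). Once $a$ is fixed, the rest of URE is post-processing, so $\epsilon=1/|a|$ (Claim 3). These three claims are the entire proof.

Claim 3 is the standard Laplace and post-processing argument [DMNS06, DR14], which we write out. Claim 1 uses the bounded hazard rate of the Laplace law. This device is familiar from follow-the-perturbed-leader algorithms [KV05, ALT15]; see also [ART25, Lemma 18]. Our contribution is the pair of bounds on $a$, which make the standard argument apply to URE and yield (1).

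Some care in choosing $a$ is necessary. In §4 we characterize the trade-dependent choices for which (1) holds, and show that the choice in [CAE21, App. C], read literally, is not among them. We also give a counterexample to the logarithmic price estimate on which the original argument relies. The proof of the main theorem does not use §4.

## 2 Preliminaries

### 2.1 Constant function market makers

**Trades.** We consider a CFMM with two assets and fixed initial reserves. A block is a vector $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_n)$ of signed trade sizes, where $n\ge2$ is public. The admissible blocks form a set $\mathcal D\subseteq\mathbf R^n$. It contains $0$, since a zero trade is always valid.

**Curvature.** In the absence of fees, the price after a net flow $x$ is $g(x)$, where $g$ is the price impact function. The curvature constants $0<\kappa\le\mu$ satisfy

$$\kappa|x|\le|g(x)-g(0)|\le\mu|x|\qquad\text{for } |x|\le M.$$

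They enter our proof only through the definition of the mechanism.

### 2.2 Differential Privacy

As in [CAE21], two blocks are *neighbors* if $\|\boldsymbol\Delta-\boldsymbol\Delta'\|_1\le1$.

**Definition 1.** *A randomized algorithm $\mathcal A$ on $\mathcal D$ is $(\epsilon,\delta)$-differentially private if every pair of neighbors and every measurable set $B$ satisfy*

$$\mathbf{Prob}[\mathcal A(\boldsymbol\Delta)\in B]\le e^\epsilon\,\mathbf{Prob}[\mathcal A(\boldsymbol\Delta')\in B]+\delta.$$

The distribution $\mathsf{Lap}(a,b)$ has density $e^{-|x-a|/b}/(2b)$. Throughout, $Z_1,\dots,Z_n$ are independent $\mathsf{Lap}(0,1)$ variables. For $a\ne0$, the variable $a(1+Z_i)$ has law $\mathsf{Lap}(a,|a|)$.

## 3 Problem Construction

### 3.1 Threat Model

The adversary of [CAE21] may query the marginal price and the validity of trades, before and after the block. Their Claim 3 also concerns the minimum and maximum price impact within the block.

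We give the adversary more. She sees the *transcript*, which consists of the noisy trades, their pieces, the order of execution, and the reserves after every piece. All of the observations above can be computed from it. Only the submitted trades and the noise added to them are secret.

### 3.2 Uniform Random Execution

For $x\in\mathbf R^n$, define

$$D(x)=\Big|\min_{i,j}\,(x_i-rx_j)\Big|=\Big|\min_i x_i-r\max_j x_j\Big|.$$

This is the statistic called $\Delta_{\min}$ in [CAE21]. That paper takes $r=\mu/\kappa$ in its equation (7) and $r=\kappa/\mu$ in its equation (8). We allow either value.

Given parameters $a\ne0$ and $s\ge0$, URE has three steps.

1. *Add noise.* Set $\tilde{\boldsymbol\Delta}=\boldsymbol\Delta+\xi$, where the $\xi_i\sim\mathsf{Lap}(a,|a|)$ are independent.
2. *Split.* Divide each $\tilde\Delta_i$ into $\max\big(1,\lceil|\tilde\Delta_i|/((1+s)D(\tilde{\boldsymbol\Delta}))\rceil\big)$ pieces, in proportions drawn from $\mathsf{Dir}(1,\dots,1)$. On the null event $D(\tilde{\boldsymbol\Delta})=0$, do not split.
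3. *Permute.* Submit the pieces to the CFMM in uniformly random order.

As in [CAE21, Claim 2], splitting acts on the noisy trades. A piece that the CFMM cannot fill may be rejected, or handled by any other rule that depends only on the pieces and the reserves.

**The requirement on the noise.** Fix a threshold $c_{\min}>0$ and a failure probability $\eta\in(0,1)$. The parameter $a$ is to be chosen so that

$$\mathbf{Prob}[D(\boldsymbol\Delta+\xi)\le c_{\min}]\le\eta.\tag{2}$$

Equation (8) of [CAE21] begins with this probability and ends with the related condition

$$\mathbf{Prob}[D(\xi)\le c_{\min}+D(\boldsymbol\Delta)]\le\eta.\tag{3}$$

We treat both forms.

**Choosing the noise without seeing the trades.** In Appendix A, we prove a bound that is uniform in the block.

**Claim 1** (A fixed parameter suffices). *For every $\boldsymbol\Delta\in\mathbf R^n$ and $c>0$,*

$$\mathbf{Prob}[D(\boldsymbol\Delta+\xi)\le c]\le 2c/|a|.$$

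The reason is that, given the other noisy trades, the smallest one has density at most $1/|a|$ and must fall in an interval of length $2c$.

**Bounding the noise from below.** In Appendix B, we prove a bound in the other direction.

**Claim 2** (The parameter cannot be small). *If $\mathbf{Prob}[D(\xi)\le c_{\min}]\le\eta$, then*

$$\frac1{|a|}\le\frac{1+r}{c_{\min}}\log\frac{en}{1-\eta}.$$

The logarithm appears because the largest of $n$ Laplace variables has size about $|a|\log n$.

### 3.3 Differential Privacy

We can now state the main theorem of [CAE21] with explicit constants.

**Theorem 1.** *Run URE with a parameter $a\neq0$ that does not depend on the trades.*

*(a) If $|a|\ge2c_{\min}/\eta$, then (2) holds for every $\boldsymbol\Delta\in\mathbf R^n$. If $|a|\ge2(c_{\min}+(1+r)M)/\eta$, then (3) also holds for every $\boldsymbol\Delta\in[-M,M]^n$.*

*(b) For any $a$ such that (2) holds on $\mathcal D$ or (3) holds on $\mathcal D$, the transcript is $(\epsilon,0)$-differentially private, with*

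$$\epsilon=\frac1{|a|}\le\frac{2\mu}{\kappa\,c_{\min}}\log\frac{en}{1-\eta}.$$

For fixed $\kappa$, $c_{\min}$, and $\eta$, this is $\epsilon=O(\mu\log n)$, which implies (1) for every $\delta\ge0$. The implied constant can also be removed: any $a$ as in (a) with $|a|\ge1/(\mu\log n)$ gives $(\mu\log n,0)$-differential privacy.

The last ingredient is proved in Appendix C.

**Claim 3** (URE is differentially private). *For fixed $a\ne0$, the transcript is $(1/|a|,0)$-differentially private.*

*Proof of Theorem 1.* For (2), apply Claim 1 with $c=c_{\min}$. For (3), apply it to the zero vector with $c=c_{\min}+D(\boldsymbol\Delta)\le c_{\min}+(1+r)M$. This proves (a).

The hypothesis of Claim 2 follows from (2) at $\boldsymbol\Delta=0$, and also from (3) at any $\boldsymbol\Delta$. Since $1+r\le2\mu/\kappa$, Claims 2 and 3 give (b). ∎

The same proof works when step 2 is omitted. It therefore also gives the $(\mu\log n,\delta)$ guarantee for noisy permuted trades in [CAE21, Claim 3], with no hypothesis on tree heights or on distinct trade sizes.

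## 4 Worst-Case Bounds and Path Deficiency

This section describes the scope of Theorem 1.

### 4.1 Trade-Dependent Noise

Suppose now that the parameter is given by a rule $a(\boldsymbol\Delta)\ne0$. We measure its variation by

$$\beta=\sup_{\boldsymbol\Delta,\boldsymbol\Delta'\text{ neighbors}}\left|\frac{a(\boldsymbol\Delta)}{a(\boldsymbol\Delta')}-1\right|.$$

Claim 3 extends to small $\beta$. The proof, in Appendix D, is a shift and dilation estimate of the kind used for smooth sensitivity [NRS07, BS19].

**Claim 4** (Slowly varying rules are private). *If $|a(\boldsymbol\Delta)|\ge b>0$ on $\mathcal D$ and $\beta\le1/2$, then for every $\delta\in(0,1)$ the transcript is $(\epsilon,\delta)$-differentially private, with*

$$\epsilon=1/b+3n\beta^2+\beta\sqrt{3n/\delta}.$$

For the converse, and for the rest of §4.1, we use the price model of [CAE21, App. B]. There are no fees and every piece is filled, so the closing price is $g(\sum_i\tilde\Delta_i)$. We take $g$ to be strictly increasing. The next claim is proved in Appendix E.

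**Claim 5** (Private rules vary slowly). *Suppose the closing price is $(\epsilon,\delta)$-differentially private with $\delta<1$. Then the parameters $a,a'$ used on any two neighbors satisfy*

$$\frac{|a-a'|-1/n}{|a|+|a'|}\le\sqrt{\frac8n\Big(\epsilon+\log\frac4{1-\delta}\Big)}.$$

These two bounds match.

**Theorem 2.** *Fix $\mu,\kappa,c_{\min},\eta$, and $\delta\in(0,1)$, and let $\log n\le\epsilon_n=o(n)$. For each $n$, take a rule that satisfies (3) on $\mathcal D$. As $n\to\infty$, the following are equivalent:*

1. *The closing price is $(O(\epsilon_n),\delta)$-differentially private.*
2. *$\beta=O(\sqrt{\epsilon_n/n})$.*
3. *The transcript is $(O(\epsilon_n),\delta)$-differentially private.*

*Proof.* By (3) and Claim 2, $1/|a(\boldsymbol\Delta)|=O(\log n)$ uniformly on $\mathcal D$. Given statement 1, Claim 5 then shows that $\theta=|a-a'|/(|a|+|a'|)$ is $O(\sqrt{\epsilon_n/n})$, uniformly over neighbors. Since $|a/a'-1|\le2\theta/(1-\theta)$ when $\theta<1$, statement 2 follows. Claim 4 shows that 2 implies 3. Finally, 3 implies 1 because the transcript determines the closing price. ∎

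Take $\epsilon_n=\log n+M$, where $M=o(n)$ bounds the trades. Then, for every rule satisfying (3), the bound $O(\mu\log n+M)$ either follows from Claims 2 and 4 or is false for the closing price alone.

**The original calibration.** Appendix C of [CAE21] chooses $a$ to solve

$$\mathbf{Prob}[aY\le c_{\min}+D(\boldsymbol\Delta)]=\eta,\qquad Y=(1+Z_1)-\tfrac\mu\kappa(1+Z_2).$$

The distribution function of $Y$ is strictly increasing. So, for each sign of $a$, a solution must equal $C\,(c_{\min}+D(\boldsymbol\Delta))$ for a constant $C$ independent of $n$ and $\boldsymbol\Delta$.

Take a block with minimum $-1$ and maximum $1$, and lower a smallest entry to $-2$. This gives a neighbor on which $D$ is larger by $1$. The two parameters are then distinct and lie in a finite set independent of $n$. Claim 5 forces $\epsilon=\Omega(n)$ for every fixed $\delta<1$. This calibration must therefore be replaced in any proof of (1).

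### 4.2 Path Deficiency

With fees, the reserves depend on the order of the trades. The treatment of this case in [CAE21, §4.2 and App. H] is partly conjectural. Theorem 1 covers it without change, since fees are computed from the pieces and the reserves and are thus part of the post-processing.

### 4.3 Price Impact

The original argument also asserts that a random permutation $\pi$ changes the price path by only $O(\log n)$ in expectation [CAE21, eq. (6)]. We do not use this estimate, and it is false in general.

Let $n$ be even and let $g(x)=g(0)+\mu x$ on $[-4n,4n]$. Take distinct trades, the first half in $[1,2]$ and the second half in $[3,4]$. These satisfy the conditions in [CAE21, eq. (7)]. Write $p(i)$ and $p^\pi(i)$ for the prices after $i$ trades in the original and permuted orders. Each trade lands in the first half with probability $1/2$, so

$$\mathbf E[p^\pi(n/2)]-p(n/2)=\frac\mu2\Big(\sum_{i>n/2}\Delta_i-\sum_{i\le n/2}\Delta_i\Big)\ge\frac{\mu n}4.$$

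Theorem 1 is a privacy guarantee and makes no claim about execution quality.

## 5 Conclusion

The privacy theorem for URE follows from two bounds on its noise parameter. One fixed value meets the mechanism's requirement for all blocks, and every such value is large enough to give $\epsilon=O(\mu\log n)$. Splitting and permuting need no analysis. Whether they improve privacy against an adversary who sees only the price path is a separate question.

## A Proof of Claim 1

Let $X=\boldsymbol\Delta+\xi$, and let $f_i$ and $F_i$ be the density and distribution function of $X_i$. Then $f_i\le F_i/|a|$. Indeed, equality holds to the left of the mean, while to the right $f_i\le1/(2|a|)$ and $F_i\ge1/2$.

Let $E_i$ be the event that $X_i$ is the unique smallest coordinate. Condition on the other coordinates $X_{-i}$, and call their minimum $u$ and their maximum $v$. Then $E_i=\{X_i<u\}$, and on this event $D(X)=|X_i-rv|$. Since $f_i\le F_i(u)/|a|$ on $(-\infty,u)$,

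$$\mathbf{Prob}[E_i,\ D(X)\le c\mid X_{-i}]\le\frac{2c}{|a|}F_i(u)=\frac{2c}{|a|}\,\mathbf{Prob}[E_i\mid X_{-i}].$$

Almost surely, exactly one $E_i$ occurs. Taking expectations and summing over $i$ proves the claim. ∎

## B Proof of Claim 2

Writing $\xi_i=a(1+Z_i)$, we have $D(\xi)\le(1+r)|a|(1+\max_i|Z_i|)$. Also, $\mathbf{Prob}[|Z_i|>t]\le e^{-t}$ for every real $t$. A union bound gives

$$1-\eta\le\mathbf{Prob}[D(\xi)>c_{\min}]\le n\exp\Big(1-\frac{c_{\min}}{(1+r)|a|}\Big).$$

Taking logarithms proves the claim. ∎

## C Proof of Claim 3

The noisy block has density

$$q_{\boldsymbol\Delta}(x)=(2|a|)^{-n}\exp\big(-\|x-\boldsymbol\Delta-a\mathbf 1\|_1/|a|\big).$$

For neighbors, the triangle inequality gives $q_{\boldsymbol\Delta}\le e^{1/|a|}q_{\boldsymbol\Delta'}$.

Let $K_B(x)$ be the probability that the transcript lies in $B$ when steps 2 and 3 are run on $x$. These steps never read $\boldsymbol\Delta$, so $K_B$ is the same for both inputs. Therefore

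$$\mathbf{Prob}[\mathsf{URE}(\boldsymbol\Delta)\in B]=\int K_B\,q_{\boldsymbol\Delta}\le e^{1/|a|}\int K_B\,q_{\boldsymbol\Delta'}=e^{1/|a|}\,\mathbf{Prob}[\mathsf{URE}(\boldsymbol\Delta')\in B].\qquad∎$$

## D Proof of Claim 4

Let neighbors $\boldsymbol\Delta,\boldsymbol\Delta'$ have parameters $a,a'$, and let $q,q'$ be the densities of their noisy blocks. Write $t=a/a'=1+h$, so that $|h|\le\beta$ and $t\ge1/2$. At the point $X=\boldsymbol\Delta+a(\mathbf 1+Z)$, the triangle inequality gives

$$\log\frac{q(X)}{q'(X)}\le\frac1b+\sum_{i=1}^n(W_i-\log t),\qquad W_i=|tZ_i+h|-|Z_i|.$$

Direct integration gives $\mathbf E|tZ_i+h|=|h|+te^{-|h|/t}\le t+h^2/(2t)$. Using $\mathbf E|Z_i|=1$ and $\log t\ge h/t$, we get

$$\mathbf E W_i-\log t\le h+\frac{h^2}{2t}-\frac ht=\frac{3h^2}{2t}\le3\beta^2.$$

Moreover, $|W_i|\le\beta|1+Z_i|$, so $\mathbf{Var}\,W_i\le3\beta^2$. The $W_i$ are independent, and Chebyshev's inequality shows that $q(X)>e^\epsilon q'(X)$ with probability at most $\delta$.

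Take $K_B\in[0,1]$ as in Appendix C, and split the integral according to whether $q\le e^\epsilon q'$. This gives $\int K_B\,q\le e^\epsilon\int K_B\,q'+\delta$. ∎

## E Proof of Claim 5

Let $u$ be the left-hand side of the claimed inequality. We have $u\le1$, and we may assume $u>0$.

The closing price determines the sum of the noisy trades. On input $\boldsymbol\Delta$, this sum is $m+a\sum_iZ_i$, where $m=\sum_i\Delta_i+na$. Define $m'$ in the same way for the neighbor $\boldsymbol\Delta'$. Then

$$|m-m'|\ge n|a-a'|-1=nu(|a|+|a'|).$$

Hence the open interval $I$ with center $m$ and radius $nu|a|$ is disjoint from the one with center $m'$ and radius $nu|a'|$.

For $|\lambda|\le1/2$ we have $\mathbf E e^{\lambda Z_i}=(1-\lambda^2)^{-1}\le e^{2\lambda^2}$. Markov's inequality with $\lambda=\pm u/4$ gives

$$\mathbf{Prob}\Big[\Big|\sum_iZ_i\Big|\ge nu\Big]\le\tau,\qquad\tau=2e^{-nu^2/8}.$$

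So the sum lies in $I$ with probability at least $1-\tau$ on input $\boldsymbol\Delta$, and at most $\tau$ on input $\boldsymbol\Delta'$. Privacy requires $1-\tau\le e^\epsilon\tau+\delta$, and therefore $1-\delta\le4e^{\epsilon-nu^2/8}$. Solving for $u$ proves the claim. ∎
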